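# Beyond Small Initialization: Balancing-Free Gradient Descent for Asymmetric Matrix Sensing from a Standard Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on two matrix factors is a standard method for recovering a low-rank matrix from linear measurements. Its known polynomial-time guarantees require a special start: either a spectral estimate, or random factors that vanish polynomially with the dimension. In practice the factors are drawn at ordinary scales, often very different ones. We prove that such starts succeed under the restricted isometry property alone. With no balancing regularizer and no injected noise, gradient descent from Gaussian factors reaches accuracy $\epsilon$ in $O(\log(n/\epsilon))$ iterations, and $O(n)$ Gaussian measurements suffice. Both bounds are polynomial in the rank and the condition number. The initial product may be as large as the target, one factor may be zero, and the sample size does not depend on the imbalance. The proof shows that any disturbance of the linearized trajectory can be compensated by adjusting the initial point. A general integration-by-parts argument then shows that such trajectories rarely stall at a strict saddle, however many saddles they have already passed.

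**Keywords:** asymmetric matrix sensing, random initialization, implicit balancing, saddle points

## 1 Introduction

Consider recovering a rank-$r$ matrix $M_\star\in\mathbb R^{n_1\times n_2}$ from linear measurements $y=\mathcal A(M_\star)\in\mathbb R^m$. The usual nonconvex approach runs gradient descent on

$$f(X,Y)=\tfrac12\|\mathcal A(XY^\top)-y\|_2^2,\qquad X\in\mathbb R^{n_1\times k},\quad Y\in\mathbb R^{n_2\times k},\tag{1}$$

with $k\ge r$. Early analyses added the penalty $\|X^\top X-Y^\top Y\|_{\mathrm F}^2$ to keep the factors balanced [2]. Ma, Li and Chi [1] showed that it can be dropped, provided the initial factors are nearly balanced and close to a solution.

Common initializations are not close to a solution, and many are far from balanced. One draws both factors with entries of variance inversely proportional to the dimension, or, as in low-rank adaptation (LoRA) [3], draws one factor and sets the other to zero. This paper asks whether gradient descent on (1) is efficient from such a start.

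### 1.1 Why does prior work need a special start?

A random factor has correlation of order $n^{-1/2}$ with the singular vectors of $M_\star$. The restricted isometry property (RIP) controls the gradient only up to an error proportional to the isometry constant, which is much larger. Norm bounds therefore cannot exclude that the error cancels the signal.

Small initialization avoids this difficulty. While the factors are tiny, the residual is essentially frozen, and gradient descent acts as the power method on a fixed matrix [4, 5]. For asymmetric sensing, the analysis in [5] takes the initial scale to be $n^{-\Omega(\kappa)}$, where $\kappa$ is the condition number. At ordinary scales the residual depends on the random start from the first steps on, and this argument is unavailable.

Landscape analysis does not settle the question either. The saddles of (1) are strict [6], and gradient descent avoids strict saddles asymptotically [7]. However, passing one saddle can flatten the distribution of the iterates in exactly the direction needed to leave the next. The running time can then be exponential in the number of saddles [8]. The usual remedy is to inject fresh noise [9].

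### 1.2 This paper: is an ordinary random start enough?

We show that it is. Gradient descent nearly conserves the imbalance $X^\top X-Y^\top Y$. For Gaussian factors this matrix may be large, but it is close to a multiple of the identity. That property rules out the flattening just described. The main message is the following.

> *The imbalance need not be small. If it is nearly a multiple of the identity, as it is for Gaussian factors, then the randomness of the initialization remains available at every later saddle.*

### 1.3 Notation

We write $\|\cdot\|$ for the operator norm of a matrix or multilinear map, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\sigma_i(\cdot)$ for the $i$th largest singular value. When matrices are treated as points of a Euclidean space, $|\cdot|$ also denotes the Frobenius norm. Factors are stacked as $Z=(X;Y)$, and perturbations as $\xi=(\xi_X;\xi_Y)$.

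## 2 Main Results

Let $M_\star=U_\star\Sigma_\star V_\star^\top$ be a compact singular value decomposition, with extreme nonzero singular values $\sigma_{\max}$ and $\sigma_{\min}$.

### 2.1 Matrix sensing from a random start

The operator $\mathcal A$ is fixed before the initialization is drawn.

> **Algorithm 1: Gradient descent with Gaussian initialization**
>
> **Parameters:** width $k\ge r$, step size $\eta$, and scales $\alpha,\beta\ge0$, not both zero.
>
> **Initialization:** draw $X_0$ and $Y_0$ with independent entries from $\mathcal N(0,\alpha^2/n_1)$ and $\mathcal N(0,\beta^2/n_2)$, respectively.
>
> **Gradient loop:** $Z_{t+1}=Z_t-\eta\nabla f(Z_t)$ for $t=0,1,\dots$

**Definition 1 (RIP).** The constant $\delta_j$ is the least $\delta$ such that $\big|\|\mathcal A(M)\|_2^2-\|M\|_{\mathrm F}^2\big|\le\delta\|M\|_{\mathrm F}^2$ whenever $\operatorname{rank}M\le j$.

If the sensing matrices have independent $\mathcal N(0,1/m)$ entries, then $\delta_j\le\delta$ with high probability once $m\gtrsim j(n_1+n_2)/\delta^2$ [10].

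### 2.2 Theoretical guarantee for global convergence

Define

$$\bar\sigma=\max\{\sigma_{\max},\alpha\beta\},\qquad \kappa=\frac{\bar\sigma}{\sigma_{\min}},\qquad L=\max\{\sigma_{\max},\alpha^2,\beta^2\},\qquad h=\frac{\eta\bar\sigma^2}{L}.$$

Since $\|X_0Y_0^\top\|\approx\alpha\beta$, the parameter $\kappa$ is the condition number of $M_\star$ whenever the initial guess is no larger than the target.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $\Lambda=(2k\kappa)^C$. Suppose that $k=r$ or $|\alpha^2-\beta^2|\ge\sigma_{\min}$. Let $p\in(0,1/2)$, and assume*

$$\delta_{4k}\le\frac1\Lambda,\qquad 0<\eta\le\frac1{\Lambda L},\qquad \min\{n_1,n_2\}\ge\Lambda\log\frac1p .$$

*Then, with probability at least $1-p$, the iterates of Algorithm 1 satisfy*

$$\|X_tY_t^\top-M_\star\|_{\mathrm F}\le\sigma_{\min}\Big(1-\frac h\Lambda\Big)^{t-T}\qquad\text{for all }t\ge T,$$

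*where*

$$T=\frac\Lambda h\log\frac{(n_1+n_2)L}{\max\{\alpha^2,\beta^2\}}+\frac{\Lambda}{h^4p^2}.$$

To interpret the bound, let $n=n_1+n_2$ and $\eta=1/(\Lambda L)$.

- **Standard scales.** If $k=r$ and $\max\{\alpha^2,\beta^2\}\asymp\sigma_{\max}$, relative accuracy $\epsilon$ is reached in $\operatorname{poly}(r,\kappa)\log(n/\epsilon)$ iterations with probability $0.99$. This covers equal scales as well as $\beta=0$. Under Gaussian design, $n\operatorname{poly}(r,\kappa)$ measurements suffice, with no logarithmic factor.
- **Arbitrary imbalance.** As long as $\alpha\beta\le\sigma_{\max}$, the conditions on $\mathcal A$ and on the dimensions do not involve $\alpha$ or $\beta$. A very large factor costs polynomially in $L/\sigma_{\max}$ in the iteration count. A very small start costs logarithmically.
- **Overestimated rank.** An unbalanced start gives exact linear convergence also for $k>r$.

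The logarithm in the dimension cannot be removed. If $\mathcal A$ is an isometry, the quantity $\|U_\star^\top X_t\|_{\mathrm F}+\|V_\star^\top Y_t\|_{\mathrm F}$ grows by a factor of at most $1+\eta\sigma_{\max}$ per step. With $n_1\asymp n_2$ and the other parameters fixed, it starts at $O(n^{-1/2})$ and must reach a constant.

We have not optimized $C$. The dependence on the rank and on $\kappa$ is considerably worse than for spectral or small initialization [1, 5]. Moreover, unlike in [5], the order of the RIP grows with $k$.

## 3 Related Work

The local balancing-free theory of [1] has been extended to more general models with noise [11]. With the balancing penalty and an overestimated rank, recent local guarantees are sublinear [12].

Global guarantees from small initialization are known for symmetric sensing [13, 4], asymmetric factorization [14] and asymmetric sensing [5]. Xiong, Ding and Du [15] showed that a small unbalanced start gives linear convergence under overparameterization. The mechanism behind our case $k>r$ is theirs.

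At ordinary scales, the closest result is that of Chen, Chi, Fan and Ma [16] for phase retrieval. It concerns rank one and relies on Gaussian measurements, as does the analysis of alternating least squares in [17]. For fully observed matrices, large initializations are treated in [18] in the symmetric case, and in [19] for alternating gradient descent with an unbalanced start built from the target. We know of no earlier published polynomial-time guarantee for unperturbed gradient descent on rank-$r$ sensing from a Gaussian start of ordinary scale under the RIP alone.

Several of our ingredients have precedents. Approximate conservation of the imbalance appears in [20], and Lemma 2 is a variant of known strict saddle estimates [6, 21]. Tarmoun et al. [22] observed that a scalar imbalance reduces the fully observed gradient flow to a Riccati equation. Bounded solvability of a linearized equation is a classical expression of transversality [23]. Obtaining anti-concentration by integration by parts is the basic device of Malliavin calculus [24]. The new steps are Theorem 2 and Lemma 3.

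## 4 Proof of Theorem 1

We first normalize the problem and record two deterministic lemmas. We then prove a general result on saddles and apply it to matrix sensing. The lemmas are proved in the appendix.

### 4.1 Normalization and basic properties

By transposition, assume $\alpha\ge\beta$. Replace $(X,Y,M_\star)$ by $(X/\sqrt L,\ \sqrt L\,Y/\bar\sigma,\ M_\star/\bar\sigma)$ and keep the same names. The iteration becomes

$$Z_{t+1}=Z_t-hW^{-1}\nabla f(Z_t),\qquad W=\operatorname{diag}(I_{n_1},wI_{n_2}),\qquad w=\bar\sigma^2/L^2,\tag{2}$$

and $h=\eta Lw$. The nonzero singular values of $M_\star$ now lie in $[\sigma,1]$, where $\sigma=1/\kappa$. The initial scales become $\alpha_1=\alpha/\sqrt L$ and $\beta_1=\beta\sqrt L/\bar\sigma$.

Put $d=\alpha_1^2-w\beta_1^2=(\alpha^2-\beta^2)/L$. Either $\alpha_1=1$ or $w=1$, and in both cases

$$\alpha_1,\beta_1,w,d\in[0,1],\qquad d+w\ge1.\tag{3}$$

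If $k>r$, our assumption gives $d\ge\max\{\sigma\sqrt w,1-w\}\ge\sigma/2$.

From now on, $\mathsf{poly}$ denotes $(2k\kappa)^c$ for an absolute constant $c$ that may change between occurrences. We set $\varepsilon=(2k\kappa)^{-C_0}$ for a sufficiently large absolute constant $C_0$. None of the exponents $c$ depends on $C_0$. Taking $C\ge 2C_0$ ensures

$$\delta_{4k}\le\varepsilon,\qquad h\le\varepsilon^2w.\tag{4}$$

Let $R=XY^\top-M_\star$, $f_{\mathrm{MF}}=\frac12\|R\|_{\mathrm F}^2$ and $b=25\sqrt k$. Define

$$\Delta(Z)=X^\top X-wY^\top Y-dI,\qquad \mathcal K=\{Z:\ |Z|\le b,\ |\Delta(Z)|\le\varepsilon\}.$$

By polarization, $|\langle\mathcal AM,\mathcal AM'\rangle-\langle M,M'\rangle|\le\varepsilon|M||M'|$ for matrices of rank at most $2k$. Along any line in $Z$, the residual $R$ is a quadratic polynomial whose coefficients have rank at most $2k$. Hence $\frac14|R|^2\le f\le|R|^2$, and for $|Z|\le b+1$,

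$$|\nabla f-\nabla f_{\mathrm{MF}}|\le\varepsilon\,\mathsf{poly}\,|R|,\qquad \|\nabla^2f-\nabla^2f_{\mathrm{MF}}\|\le\varepsilon\,\mathsf{poly},\qquad \max_{1\le i\le3}\|\nabla^if\|\le\ell,\tag{5}$$

with $\ell=\mathsf{poly}$.

**Lemma 1 (The imbalance stays nearly scalar).** *Suppose $\|X_0\|,\|Y_0\|\le2$ and $|\Delta(Z_0)|\le\varepsilon/2$. Then $f(Z_0)\le25k$, all iterates lie in $\mathcal K$, and*

$$f(Z_{t+1})\le f(Z_t)-\tfrac h2|\nabla f(Z_t)|^2 .$$

**Lemma 2 (Landscape).** *There is $\lambda_0=1/\mathsf{poly}$ such that, for every $Z\in\mathcal K$:*

1. *if $f(Z)\le\sigma^2/16$, then $|\nabla f(Z)|^2\ge\lambda_0f(Z)$;*
2. *otherwise, $|\nabla f(Z)|\ge\lambda_0$ or $\lambda_{\min}(\nabla^2f(Z))\le-\lambda_0$.*

### 4.2 A general principle: steerable trajectories rarely stall

In this subsection and the next, $f$ is any smooth function on a Euclidean space, $W$ is symmetric with $0\prec W\preceq I$, and

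$$z_{j+1}=z_j-hW^{-1}\nabla f(z_j).$$

Fix a subspace $\mathbb S$ of dimension $q$ and a rate $\theta\in(0,1/h]$. Put $\omega=1+h\theta$. For a finite sequence $\xi$, write

$$\partial\xi_j=\frac{\xi_{j+1}-\xi_j}h,\qquad \|\xi\|_\omega=\max_j\omega^{-j}|\xi_j| .$$

**Definition 2.** A sequence $z_0,\dots,z_N$ is *$\rho$-steerable* if there is a linear map $\mathcal S$ sending each $F=(F_j)_{0\le j<N}$ to a sequence $\xi=(\xi_j)_{0\le j\le N}$ such that

$$W\partial\xi_j+\nabla^2f(z_j)\xi_j=F_j,\qquad \xi_0\in\mathbb S,\qquad\|\xi\|_\omega\le\rho\|F\|_\omega .\tag{6}$$

A disturbance in a direction that has always been expanding can be cancelled by a tiny change of $\xi_0$. A disturbance in a direction that contracts from then on needs no cancellation. Steerability excludes directions that contract for a long time and then expand for a long time, which is the mechanism in [8].

**Theorem 2.** *Let $z_0=\bar z+P$, where $P\sim\mathcal N(0,s^2I_{\mathbb S})$. Let $a,g>0$ and $\ell,\rho\ge1$, and fix $t$ with $\omega^{t/2}\ge1/s+1/a$. Suppose that whenever $|P|\le2a$:*

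1. *$\|\nabla^2f(z_j)\|\le\ell$ and $\|\nabla^3f(z_j)\|\le\ell$ for all $j\le t$;*
2. *$z_0,\dots,z_t$ is $\rho$-steerable;*
3. *if $|\nabla f(z_t)|\le g$, this sequence stays $\rho$-steerable when any number of copies of $z_t$ are appended.*

*Then*

$$\mathbb P\Big(|P|\le a,\ \ |\nabla f(z_t)|\le g,\ \ \lambda_{\min}(\nabla^2f(z_t))\le-2\theta\Big)\le\frac{170\,q\,\ell^2\rho^3}{(h\theta)^{3/2}}\,g .$$

The bound depends neither on $t$ nor on the ambient dimension.

### 4.3 Proof of Theorem 2

Call $P$ *stalled* if $|\nabla f(z_t)|\le g$ and $\lambda_{\min}(\nabla^2f(z_t))\le-2\theta$. We construct a small vector field on $\mathbb S$ whose divergence is bounded below everywhere on $\{|P|\le 2a\}$, and is of order at least $1/g$ at stalled points.

Give paths $\xi=(\xi_0,\dots,\xi_t)$ the inner product

$$\langle\xi,\xi'\rangle_*=\sum_{j=0}^t\omega^{t-j}\langle\xi_j,\xi'_j\rangle .$$

Set $\tau=\sum_{i\ge0}\omega^{-i}\le2/(h\theta)$. Then

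$$\|\xi\|_*\le\sqrt\tau\,\omega^t\|\xi\|_\omega,\qquad |\xi_j|\le\omega^{-(t-j)/2}\|\xi\|_*,\qquad\sum_j|\xi_j|\le\sqrt\tau\|\xi\|_* .\tag{7}$$

**The vector field.** Let $J$ be the derivative of the path $(z_0,\dots,z_t)$ with respect to $P$, and let $J_j$ be its $j$th component. Since $J_0e=e$, the map $J$ is injective. Put

$$\varphi(z)=\sqrt{|\nabla f(z)|^2+g^2},\qquad\pi=(0,\dots,0,\nabla\varphi(z_t)).$$

Differentiation and Cauchy–Schwarz give, at $z_t$,

$$|\nabla\varphi|\le\ell,\qquad\nabla^2\varphi[x,x]\ge\frac{g^2}{\varphi^3}\,|\nabla^2f\,x|^2-\ell|x|^2 .\tag{8}$$

Define $\psi(P)\in\mathbb S$ by requiring $J\psi$ to be the orthogonal projection of $\pi$ onto the range of $J$. This field is smooth, and

$$\|J\psi\|_*\le\ell,\qquad\|\pi-J\psi\|_*\le\ell,\qquad|\psi|\le\ell\omega^{-t/2}.\tag{9}$$

Fix $P$ with $|P|\le 2a$. Choose a basis $e_1,\dots,e_q$ of $\mathbb S$ such that the paths $Je_i$ are orthonormal at this point. Let $z''(e,e')$ denote the second derivative of the path. Differentiate the identity $\langle Je_i,J\psi-\pi\rangle_*=0$ in the direction $e_i$ and sum over $i$. This gives

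$$\operatorname{div}\psi=\sum_i\nabla^2\varphi[J_te_i,J_te_i]+\sum_i\langle z''(e_i,e_i),\pi-J\psi\rangle_*-\sum_i\langle Je_i,z''(e_i,\psi)\rangle_* .\tag{10}$$

**Controlling the second derivatives.** The paths $z''$ may be exponentially large in $t$. Nevertheless, the last two sums in (10) are bounded.

The path $z''(e,e')$ starts at zero and solves the equation in (6) with forcing

$$F(e,e')_j=-\nabla^3f(z_j)[J_je,J_je'].$$

By (7), $\omega^t\|F(e,e')\|_\omega\le\ell\|Je\|_*\|Je'\|_*$. The path $\mathcal SF$ solves the same equation and starts in $\mathbb S$. Therefore

$$z''(e,e')=\mathcal SF-J(\mathcal SF)_0,\qquad\|\mathcal SF\|_*\le\sqrt\tau\rho\ell\,\|Je\|_*\|Je'\|_* .\tag{11}$$

Because $\pi-J\psi$ is orthogonal to the range of $J$, the second sum in (10) is at most $q\sqrt\tau\rho\ell^2$ in absolute value. The term $\mathcal SF$ contributes at most the same amount to the third sum. What remains of that sum is, up to sign, the trace of the linear map $e\mapsto(\mathcal SF(e,\psi))_0$.

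To bound this trace, let $G_jx\in\mathbb S$ be the initial value that $\mathcal S$ assigns to the forcing equal to $x$ at index $j$ and zero elsewhere. Put $N_j=-\nabla^3f(z_j)[J_j\psi,\cdot\,]$. The trace equals

$$\sum_{j<t}\operatorname{tr}(G_jN_jJ_j)=\sum_{j<t}\operatorname{tr}(N_jJ_jG_j).$$

There is no forcing before index $j$, so $J_jG_jx$ is the value of the steered solution at index $j$. Hence $\|J_jG_j\|\le\rho$ by (6). This operator also has rank at most $q$. The trace is therefore bounded in absolute value by

$$q\rho\ell\sum_j|J_j\psi|\le q\sqrt\tau\rho\ell^2 .$$

Combining these estimates with (8), we obtain

$$\operatorname{div}\psi\ge\frac{g^2}{\varphi(z_t)^3}\sum_i|\nabla^2f(z_t)J_te_i|^2-4q\sqrt\tau\rho\ell^2 .\tag{12}$$

**The divergence at a stalled point.** Suppose $P$ is stalled. Since $W\preceq I$, there are a unit vector $u$ and $\lambda\ge2\theta$ with $\nabla^2f(z_t)u=-\lambda Wu$.

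Append copies of $z_t$ up to index $N$. Steer the forcing given by $F_j=0$ for $j<t$ and $F_j=u$ for $j\ge t$. The solution satisfies $|\xi_j|\le\rho\omega^{j-t}$. Up to index $t$ it equals $J\xi_0$, so $\|J\xi_0\|_*\le\rho\sqrt\tau$.

For $j\ge t$, the numbers $x_j=\langle Wu,\xi_j\rangle$ obey $\partial x_j=\lambda x_j+1$. Consequently

$$|\lambda x_t+1|=\frac{|\lambda x_N+1|}{(1+h\lambda)^{N-t}}\le\frac{\lambda\rho\,\omega^{N-t}+1}{(1+h\lambda)^{N-t}}\le\frac12$$

for large $N$. Thus $|\nabla^2f(z_t)J_t\xi_0|\ge|\lambda x_t|\ge1/2$, and the sum in (12) is at least $1/(4\rho^2\tau)$. Also $g^2/\varphi(z_t)^3\ge1/(3g)$. We conclude that for all $|P|\le2a$,

$$\operatorname{div}\psi\ge\frac{\mathbf 1\{P\text{ stalled}\}}{12g\rho^2\tau}-4q\sqrt\tau\rho\ell^2 .\tag{13}$$

**Integration by parts.** Let $\chi(P)=\min\{1,(2-|P|/a)_+\}$. Gaussian integration by parts and (9) give

$$\mathbb E[\chi\operatorname{div}\psi]=\mathbb E\Big[\frac{\chi\langle\psi,P\rangle}{s^2}-\langle\nabla\chi,\psi\rangle\Big]\le\ell\omega^{-t/2}\Big(\frac{\sqrt q}s+\frac1a\Big)\le\ell\sqrt q .$$

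Together with (13), this bounds the probability in the theorem by $60\,q\ell^2\rho^3\tau^{3/2}g$. Since $\tau\le2/(h\theta)$, the proof is complete. ∎

### 4.4 Analysis for matrix sensing

Return to (2), and take

$$\mathbb S=\{(U_\star P;0):P\in\mathbb R^{r\times k}\},\qquad q=rk .$$

The following lemma is where the nearly scalar imbalance is essential.

**Lemma 3 (Steerability).** *There are $\theta\in[\lambda_0/4,\lambda_0/2]$ and $\rho=\mathsf{poly}$ such that every sequence $Z_0,\dots,Z_N\in\mathcal K$, of any length, satisfying*

$$|U_\star^\top X_0|\le\varepsilon,\qquad|W\partial Z_j+\nabla f(Z_j)|\le\varepsilon\quad(j<N)$$

*is $\rho$-steerable.*

We can now prove Theorem 1. Write $X_0=X_\perp+U_\star P$ with $P=U_\star^\top X_0$. The matrix $P$ is independent of $(X_\perp,Y_0)$, and its entries are independent $\mathcal N(0,s^2)$ with $s=\alpha_1/\sqrt{n_1}$.

For a standard Gaussian $n\times k$ matrix $G$ and $n\ge k+v$, one has $\|G^\top G/n-I\|\lesssim\sqrt{(k+v)/n}$ with probability at least $1-2e^{-v}$ [25, Theorem 4.6.1]. Combine this with a Gaussian tail bound for $P$. For $C$ large enough, with probability at least $1-p/2$,

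$$|X_\perp^\top X_\perp-\alpha_1^2I|\le\varepsilon/8,\qquad|Y_0^\top Y_0-\beta_1^2I|\le\varepsilon/8,\qquad|P|\le\varepsilon/8 .\tag{14}$$

Condition on a pair $(X_\perp,Y_0)$ satisfying the first two inequalities, and put $a=\varepsilon/8$. Lemma 1 applies whenever $|P|\le2a$. Fix $g<\min\{\varepsilon,\lambda_0\}$. If $|\nabla f(Z_t)|\le g$, appending copies of $Z_t$ preserves the hypotheses of Lemma 3. Hence Theorem 2 applies at every

$$t\ge t_0:=\Big\lceil\frac4{h\theta}\log\Big(\frac1s+\frac1a\Big)\Big\rceil .$$

Let $t_1=\lceil100k/(hg^2)\rceil$. By Lemma 1, at most $50k/(hg^2)\le t_1/2$ iterates have gradient norm above $g$. If $f(Z_{t_0+t_1})>\sigma^2/16$, Lemma 2 then shows that at least half of the iterates with index in $[t_0,t_0+t_1)$ are stalled. Markov's inequality yields

$$\mathbb P\Big(|P|\le a,\ f(Z_{t_0+t_1})>\frac{\sigma^2}{16}\Big)\le\frac{340\,q\ell^2\rho^3}{(h\theta)^{3/2}}\,g .$$

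Choose $g=\varepsilon ph^{3/2}/\mathsf{poly}$ so that the right side is at most $p/2$. For $C$ large enough, $t_0+t_1\le T$.

Thus $f(Z_{t_0+t_1})\le\sigma^2/16$ with probability at least $1-p$. From then on, Lemmas 1 and 2 give $f(Z_{t+1})\le(1-h\lambda_0/2)f(Z_t)$. Using $|R|\le2\sqrt f$ and undoing the normalization proves Theorem 1. ∎

## 5 Conclusions

Under the RIP, unregularized gradient descent solves asymmetric matrix sensing from a Gaussian start in a number of iterations logarithmic in the dimension. The start need not be small, balanced or close to a solution. Three questions remain open.

- *Sharper dependence on $r$, $\kappa$ and $p$.* We do not know whether an isometry constant of order $r^{-1/2}$, which suffices for small initialization at fixed $\kappa$, suffices here. One would also expect $T$ to depend only logarithmically on $1/p$.
- *Non-scalar imbalance.* Lemma 3 needs $\Delta$ to be small. This is one reason why the dimensions must exceed a polynomial in $k\kappa$, and why $\alpha\beta$ enters $\kappa$.
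- *Other models.* Theorem 2 applies to any smooth objective. Using it for matrix completion would require steerability without the uniform bounds (5).

## Appendix A. Proof of Lemma 1

We have $f(Z_0)\le(4\sqrt k+\sqrt k)^2=25k$.

We first show that $f(Z)\le25k$ and $|\Delta(Z)|\le\varepsilon$ imply $|Z|\le b$. In this case $|XY^\top|\le11\sqrt k$. With $B=Y^\top Y$ and $x=\operatorname{tr}(B)/k$,

$$121k\ge\operatorname{tr}(X^\top XB)=\operatorname{tr}\big((dI+\Delta+wB)B\big)\ge k\big((d-\varepsilon)x+wx^2\big).$$

By (3), this forces $x\le242$. Then $|X|^2\le2k+242k$, so $|Z|\le b$.

Now suppose the claims hold up to $Z_t$. By (4) and (5), the next step has length at most $\varepsilon^2\ell\le1$, and $h\ell/w\le1$. Taylor's theorem gives

$$f(Z_{t+1})\le f(Z_t)-\tfrac h2\langle\nabla f,W^{-1}\nabla f\rangle\le f(Z_t)-\tfrac h2|\nabla f|^2 .\tag{15}$$

Since $X^\top\nabla_Xf=(\nabla_Yf)^\top Y$, the first-order terms in the change of $\Delta$ cancel:

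$$\Delta(Z_{t+1})-\Delta(Z_t)=h^2\big(\nabla_Xf^\top\nabla_Xf-w^{-1}\nabla_Yf^\top\nabla_Yf\big).$$

By the first inequality in (15), the norm of this increment is at most $2h(f(Z_t)-f(Z_{t+1}))$. Summing gives $|\Delta(Z_{t+1})|\le\varepsilon/2+50kh\le\varepsilon$. Hence $Z_{t+1}\in\mathcal K$. ∎

## Appendix B. Proof of Lemma 2

Recall that $\nabla f_{\mathrm{MF}}=(RY;R^\top X)$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the ranges of $X$ and $Y$.

**Case 1: $\|R\|\le\sigma/2$.** If $k=r$, then $\sigma_k(X)\ge\sigma_r(XY^\top)/b\ge\sigma/(2b)$. If $k>r$, then $\sigma_k(X)^2\ge d-\varepsilon\ge\sigma/4$. In either case $|R^\top X|\ge|\Pi R|/\mathsf{poly}$.

Next, $\sigma_r(V_\star^\top Y)\ge\sigma_r(XY^\top V_\star)/b\ge\sigma/(2b)$. Since $(I-\Pi)R=-(I-\Pi)M_\star$,

$$|RY|\ge|(I-\Pi)M_\star Y|\ge\frac\sigma{2b}|(I-\Pi)R| .$$

Thus $|\nabla f_{\mathrm{MF}}|\ge|R|/\mathsf{poly}$, and (5) gives $|\nabla f|^2\ge f/\mathsf{poly}$. This proves the first claim, because $f\le\sigma^2/16$ implies $\|R\|\le\sigma/2$. It also proves the second claim in this case.

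**Case 2: $\|R\|>\sigma/2$ and $\sigma_k(XY^\top)\ge\sigma/8$.** Suppose $|\Pi R|$ and $|R\Pi'|$ were both at most $\sigma/16$. Write $M_\star$ in blocks adapted to $\Pi$ and $\Pi'$. Its $k\times k$ block satisfies $\sigma_k(M_{11})\ge\sigma/16$, and $\|M_{12}\|,\|M_{21}\|\le\sigma/16$.

Since $\operatorname{rank}M_\star\le k$, we have $M_{22}=M_{21}M_{11}^{-1}M_{12}$. This gives $\|R\|\le3\sigma/16$, a contradiction. As $\sigma_k(X),\sigma_k(Y)\ge\sigma/(8b)$, it follows that $|\nabla f_{\mathrm{MF}}|\ge\sigma^2/(128b)$.

**Case 3: $\|R\|>\sigma/2$ and $\sigma_k(XY^\top)<\sigma/8$.** Put

$$\zeta=\frac{\sigma}{72b},\qquad A_1=(X^\top X+\zeta^2I)^{1/2},\qquad A_2=(Y^\top Y+\zeta^2I)^{1/2}.$$

By Weyl's inequality, the smallest singular value $\nu$ of $A_1A_2$ is at most $\sigma/8+2b\zeta+\zeta^2\le\sigma/6$. Choose unit vectors with $A_1A_2x_2=\nu x_1$, and set $c_i=\sqrt\nu A_i^{-1}x_i$. Then

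$$\langle c_1,c_2\rangle=1,\qquad|Xc_1|,|Yc_2|\le\sqrt\nu,\qquad|c_i|^2\le\nu/\zeta^2 .$$

Take unit vectors $u,v$ with $u^\top Rv=-\|R\|$, and let $\xi=(uc_2^\top;vc_1^\top)$. We obtain

$$\nabla^2f_{\mathrm{MF}}[\xi,\xi]=|\xi_XY^\top+X\xi_Y^\top|^2+2\langle R,\xi_X\xi_Y^\top\rangle\le4\nu-\sigma\le-\frac\sigma3\le-\zeta^2|\xi|^2 .$$

In Cases 2 and 3, the second claim follows from (5). ∎

## Appendix C. Proof of Lemma 3

We construct an approximate solution of (6) and then correct it.

Normalize $\|F\|_\omega=1$ and suppress the time index. Call a sequence *bounded* if its $\|\cdot\|_\omega$ norm is at most $\mathsf{poly}$. Write $\approx$ when two sequences differ by at most $\varepsilon\,\mathsf{poly}$ in that norm. Every sequence constructed below depends linearly on $F$. We may assume $\lambda_0\le1$.

We use the product rule $\partial(xy)=(\partial x)y+x\,\partial y+h\,\partial x\,\partial y$. We also use two facts about a recursion $\partial x=\mathcal L_jx+G$, where each $\mathcal L_j\succeq-h^{-1}I$ is symmetric. Both follow by induction on the index.

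- **(F)** If $\mathcal L_j\preceq cI$ with $c<\theta$, then $\|x\|_\omega\le\max\{|x_0|,\ \|G\|_\omega/(\theta-c)\}$.
- **(B)** If $\mathcal L_j\succeq cI$ with $c>\theta$ and $x_N=0$, then $\|x\|_\omega\le\|G\|_\omega/(c-\theta)$.

The condition $\mathcal L_j\succeq-h^{-1}I$ holds in every use below, by (4).

### C.1 Diagonal form and choice of the rate

Set

$$B=Y^\top Y,\qquad K=\begin{pmatrix}0&M_\star\\M_\star^\top&-dI\end{pmatrix}.$$

Substituting $X^\top X=dI+wB+\Delta$ gives the exact identity

$$-\nabla f_{\mathrm{MF}}(Z)=KZ-WZB-(0;Y\Delta).\tag{16}$$

The hypotheses and (5) therefore imply

$$W\partial Z=KZ-WZB+e,\qquad|e_j|\le\varepsilon\,\mathsf{poly}.\tag{17}$$

In particular, $|W\partial Z_j|\le\mathsf{poly}$ and $h|\partial Z_j|\le\varepsilon\,\mathsf{poly}$.

We diagonalize $K$ relative to $W$. For each singular triple $(\sigma_i,u_i,v_i)$ of $M_\star$, let $t_i$ be the positive root of $w\sigma_it^2+dt=\sigma_i$, and put $\gamma_i=\sigma_it_i$. By (3), $t_i\le1$. The table lists a basis of solutions of $Kx=\lambda Wx$, together with $\mu=x^\top Wx$. Here $u$ and $v$ run through orthonormal bases of $\ker M_\star^\top$ and $\ker M_\star$.

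| Type | Vector | $\lambda$ | $\mu$ |
|---|---|---|---|
| signal | $(u_i;\,t_iv_i)$ | $\gamma_i$ | $1+wt_i^2$ |
| neutral | $(u;\,0)$ | $0$ | $1$ |
| damped | $(-wt_iu_i;\,v_i)$ | $-d/w-\gamma_i$ | $w(1+wt_i^2)$ |
| damped | $(0;\,v)$ | $-d/w$ | $w$ |

Let $Q$ have these vectors as columns. Let $D_\lambda$ and $D_\mu$ be the corresponding diagonal matrices, and let $\Gamma=\operatorname{diag}(\gamma_i)$. Then

$$\|Q\|,\|Q^{-1}\|\le2,\qquad Q^\top WQ=D_\mu,\qquad Q^\top KQ=D_\mu D_\lambda,\qquad\|D_\mu D_\lambda\|\le4 .$$

For $\hat Z=Q^{-1}Z$, equation (17) becomes

$$\partial\hat Z=D_\lambda\hat Z-\hat ZB+D_\mu^{-1}Q^\top e.\tag{18}$$

There are at most $r(2r+2)$ distinct differences $\gamma_i-\lambda$, where $\lambda$ is zero or a value in the table. We can therefore choose $\theta\in[\lambda_0/4,\lambda_0/2]$ at distance at least $\lambda_0/(10r(2r+2))$ from all of them.

### C.2 Solving the equation row by row

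We first construct a bounded sequence $H$ with $H_0\in\mathbb S$ and

$$W\partial H\approx KH-WHB+F.\tag{19}$$

With $\hat H=Q^{-1}H$ and $\hat F=D_\mu^{-1}Q^\top F$, the exact version of this equation is

$$\partial\hat H=D_\lambda\hat H-\hat HB+\hat F.$$

A superscript $+$ will denote the signal rows. The growth rates of these rows change over time through $B$. We remove that dependence by writing

$$\hat H^+=\Phi+\Xi\hat Z,$$

where $\Phi\in\mathbb R^{r\times k}$ and $\Xi\in\mathbb R^{r\times(n_1+n_2)}$ solve

$$\partial\Phi=\Gamma\Phi+\hat F^+,\qquad\partial\Xi=\Gamma\Xi-\Xi D_\lambda-\Phi\,(0,Y^\top)Q.\tag{20}$$

Both recursions have constant diagonal coefficients, and their rates are among the differences avoided by $\theta$. Solve each entry forward from zero if its rate is below $\theta$, and backward from zero otherwise. By (F) and (B), $\Phi$ and $\Xi$ are bounded.

The sequence $\Xi D_\mu^{-1}$ is bounded as well. This is immediate if $w\ge1/4$. Otherwise $d\ge3/4$, so the rates in the damped columns exceed $\theta+1/(2w)$, and (B) supplies a factor $w$. It follows that $\Xi D_\lambda$ and $\partial\Xi$ are bounded.

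Since $(0,Y^\top)Q\hat Z=B$, equations (18) and (20) give

$$\partial\hat H^+\approx\Gamma\Phi+\hat F^++(\Gamma\Xi-\Xi D_\lambda)\hat Z-\Phi B+\Xi(D_\lambda\hat Z-\hat ZB)=\Gamma\hat H^+-\hat H^+B+\hat F^+ .$$

Set $H_0=(U_\star P;0)$ with $P=\operatorname{diag}(1+wt_i^2)\hat H_0^+$. Because $Q^{-1}=D_\mu^{-1}Q^\top W$, this matrix has the required signal coordinates.

Solve the remaining rows forward from $Q^{-1}H_0$. The neutral rows are bounded by (F), because $B\succeq0$. The damped rows have rates at most $-d/w$ and forcing at most $\mathsf{poly}/w$. They too are bounded by (F), since $w\theta+d\ge\theta$. This proves (19).

### C.3 Absorbing the variation of $Y^\top Y$

Let $B'(\xi)=Y^\top\xi_Y+\xi_Y^\top Y$. Define $k\times k$ matrices $\Theta_j$ by

$$\Theta_0=0,\qquad\partial\Theta=-(\Theta+\Theta^\top)B-B'(H).$$

The symmetric matrix $\Omega=\Theta+\Theta^\top$ satisfies $\partial\Omega=-\Omega B-B\Omega-2B'(H)$. By (F), $\Omega$ is bounded, and then so are $\partial\Theta$ and $\Theta$.

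Put $\xi=H+Z\Theta$. This sequence is bounded and starts in $\mathbb S$. Using (17), (19) and $B'(Z\Theta)=B\Theta+\Theta^\top B$, we get

$$W\partial\xi\approx K\xi-W\xi B-WZB'(\xi)+F.\tag{21}$$

### C.4 Absorbing the variation of the imbalance

Introduce the symmetric bilinear map

$$\{Z,\xi\}=X^\top\xi_X+\xi_X^\top X-Y^\top\xi_Y-\xi_Y^\top Y .$$

The derivative of $\Delta$ in the direction $\xi$ is $\{Z,W\xi\}=\{WZ,\xi\}$. Differentiate (16), and use (5) and $|\Delta|\le\varepsilon$. For bounded $\xi$ this gives

$$-\nabla^2f\,\xi\approx K\xi-W\xi B-WZB'(\xi)-(0;Y\{Z,W\xi\}).\tag{22}$$

The last term is missing from (21). We compensate for it by predicting $\{Z,W\xi\}$. Let $S_0=0$ and $\partial S=\{Z,F\}$. The sequence $S$ is bounded by (F).

Apply the construction of Sections C.2 and C.3 to the forcing $F-(0;YS)$, and call the result $\xi$. With $E=\{Z,W\xi\}-S$, equations (21) and (22) yield

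$$W\partial\xi+\nabla^2f\,\xi\approx F+(0;YE).\tag{23}$$

It remains to show that $E\approx0$. The identity $\{Z,\nabla f(Z)\}=0$ holds for every $Z$, so $\{\xi,\nabla f\}+\{Z,\nabla^2f\,\xi\}=0$. Since $W\partial\xi$ is bounded, the product rule and (23) give

$$\partial E\approx-\{\nabla f,\xi\}-\{Z,\nabla^2f\,\xi\}+\{Z,(0;YE)\}=-BE-EB .$$

Moreover, $\xi_0=(U_\star P;0)$ with $|P|\le\mathsf{poly}$, so

$$|E_0|\le2|U_\star^\top X_0|\,|P|\le\varepsilon\,\mathsf{poly}.$$

By (F), $E\approx0$.

### C.5 Removing the error

Write $\mathcal D\xi=W\partial\xi+\nabla^2f\,\xi$. We have constructed a linear map $\mathcal S_0:F\mapsto\xi$ whose outputs start in $\mathbb S$. In the norm $\|\cdot\|_\omega$, it satisfies

$$\|\mathcal S_0\|\le\mathsf{poly},\qquad\|\mathcal D\mathcal S_0-I\|\le\varepsilon\,\mathsf{poly}\le\tfrac12 .$$

The map $\mathcal S=\mathcal S_0(\mathcal D\mathcal S_0)^{-1}$ therefore satisfies (6) with $\rho=\mathsf{poly}$, independently of $N$. ∎
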